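# On F-modeling based Combination of Variance Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the excess risk needed to match the best of $M$ estimators of $N$ variances at every value of the variances. The data are independent scaled chi-square sample variances, and the loss is the F-modeling loss $\sum_i(\sigma_i^2/\hat\sigma_i^2-1)^2$.

Suppose first that the $i$th estimate of each candidate uses only covariates and the first $i$ sample variances. If all degrees of freedom are at least four and $\log M<N$, an explicit estimator has total excess risk at most $4\log M\log(eN/\log M)$, with no condition on the variances. For fixed degrees of freedom this order is optimal, even if all the other variances are revealed when each one is estimated.

We then allow arbitrary candidates computed from the whole data set. For a fixed common number $k$ of degrees of freedom and $2\le M\le N$, the optimal excess risk has order $N^{1/2}\log M$ when the variances lie in a known compact interval. For unrestricted variances the order is $N$ if $k\le4$, $N^{4/k}\log M\log N$ if $k=5,6,7$, and $N^{1/2}\log M$ up to logarithmic factors in $N$ if $k\ge8$. The upper bounds for arbitrary candidates are existence results.

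**Keywords:** aggregation, empirical Bayes, oracle inequality, selective inference, unequal degrees of freedom.

## 1 Introduction

Empirical Bayes methods (Robbins, 1956) are the standard way to estimate thousands of variances from a few replicates each, and an analyst has many of them to choose from. Smyth (2004) used an inverse gamma prior, and Lu & Stephens (2016) used a mixture of such priors. Law et al. (2014) let the variances follow a trend in a covariate. Koenker & Gu (2017) estimated the prior by nonparametric maximum likelihood, for which Ignatiadis & Sen (2023) obtained nearly parametric Hellinger rates. Zhao & Sugasawa (2026) developed an f-modeling approach to inference with unknown variances.

Kwon & Zhao (2018) found that under one scale-invariant loss the Bayes rule is a ratio of two integrals against the marginal distribution function. They called the resulting plug-in approach F-modeling and proved its uniform consistency on bounded sets. They left open its decision-theoretic properties and the treatment of unequal degrees of freedom. In their simulations, the ranking of nine estimators changes with the distribution of the variances. This raises a basic question: can one estimator do nearly as well as the best member of any given list, whatever the variances are?

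For normal means, this question has been studied under structural conditions on the list. George (1986) combined shrinkage estimators, Leung & Barron (2006) combined projections, and Dalalyan & Salmon (2012) combined affine estimators. Bellec & Zhang (2021) selected among Lipschitz estimators by Stein's unbiased risk estimate. General candidates are usually fitted on a separate sample (Tsybakov, 2003), which for sample variances can be produced by data thinning (Neufeld et al., 2024). The benchmark then becomes the best candidate fitted with fewer degrees of freedom. We know of no earlier determination of the optimal excess risk for arbitrary candidates fitted to the full data.

In this work we study the question for the loss of Kwon & Zhao (2018). We call an estimator *sequential* if its $i$th coordinate depends only on covariates and the first $i$ sample variances. This class contains the Bayes rule for every fixed prior under which the variances are independent, including priors that depend on covariates. It also contains any method that is refitted as observations are added. Table 1 gives the order of the optimal total excess risk for the worst list of $M$ candidates.

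| Candidates | Variances | $k\le3$ | $k=4$ | $k=5,6,7$ | $k\ge8$ |
|---|---|---|---|---|---|
| sequential | unrestricted | $N$ | $\log M\log N$ | $\log M\log N$ | $\log M\log N$ |
| arbitrary | known compact interval | $N^{1/2}\log M$ | $N^{1/2}\log M$ | $N^{1/2}\log M$ | $N^{1/2}\log M$ |
| arbitrary | unrestricted | $N$ | $N$ | $N^{4/k}\log M\log N$ | $N^{1/2}\log M$ (†) |

*Table 1. Orders for fixed common degrees of freedom $k$ and $2\le M\le N$. Entry (†) holds up to logarithmic factors in $N$. All other entries hold up to constants.*

For $k\ge4$, the first row is attained by an explicit estimator that also accepts unequal degrees of freedom. It applies the aggregating algorithm of Vovk (2001) to an unbiased risk estimate derived from F-modeling. The upper bounds in the other rows come from a minimax argument. There, F-modeling shows that the value of side information for estimating a variance is controlled by the information lost when four degrees of freedom are discarded. Passing from regret to information through the minimax theorem is a technique from online learning (Lattimore & Szepesvári, 2019). Our entropy calculations are related to the Gaussian identities of Guo et al. (2005).

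## 2 Combined Estimator for Variances

Let $N\ge3$ and $M\ge2$. We consider the model
$$
s_i^2\overset{ind}{\sim}\sigma_i^2\,\frac{\chi^2_{k_i}}{k_i},\qquad i=1,\dots,N, \tag{1}
$$
where the positive integers $k_i$ are known and the variances are fixed. A risk inequality that holds for all variances can be integrated against any joint prior. Covariates are treated as fixed, and an estimator may depend on them in any way.

Write $\theta_i=\sigma_i^2$, $\alpha_i=k_i/2$ and $T_i=\alpha_is_i^2$. Then $T_i=\theta_iZ_i$, where the $Z_i$ are independent gamma variables with shapes $\alpha_i$ and scale one. We describe an estimator by the reciprocals $a_i=1/\hat\sigma_i^2\in[0,\infty)$, which are measurable functions of $T=(T_1,\dots,T_N)$. Its risk is
$$
R(\theta,a)=E\sum_{i=1}^N\Big(\frac{\sigma_i^2}{\hat\sigma_i^2}-1\Big)^2=E\sum_{i=1}^N(\theta_ia_i-1)^2. \tag{2}
$$
The value $a_i=0$ is allowed and has loss one.

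Given a parameter set $\Theta$, the *cost of combination* is the infimum of the numbers $\varepsilon$ with the following property. For all candidates $a^1,\dots,a^M$ there is an estimator $a$ such that
$$
R(\theta,a)\le\min_{j\le M}R(\theta,a^j)+\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{3}
$$
We consider three versions:

- $\mathcal E_{\rm seq}$, for sequential candidates and $\Theta=(0,\infty)^N$;
- $\mathcal E_\kappa$, for arbitrary candidates and $\Theta=[1,\kappa]^N$, where $1<\kappa<\infty$;
- $\mathcal E_\infty$, for arbitrary candidates and $\Theta=(0,\infty)^N$.

Any known compact subinterval of $(0,\infty)$ can be rescaled to the form $[1,\kappa]$. The estimator $a=0$ shows that each cost is at most $N$.

Our starting point is the F-modeling formula, rewritten as an unbiased estimate of risk.

**Theorem 2.1.** *Let $T=\theta Z$, where $Z$ is gamma with shape $\alpha$ and scale one. For a measurable $b\ge0$ with $Eb(T)<\infty$, define*
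$$
U_\alpha(b;T)=1+\int_0^T\Big(\frac tT\Big)^{\alpha-1}\big\{(T-t)b(t)^2-2b(t)\big\}\,dt. \tag{4}
$$
*Then $EU_\alpha(b;T)=E\{\theta b(T)-1\}^2$, where both sides may be infinite.*

Risk identities for gamma variables go back to Berger (1980). The useful feature of (4) is that it needs no derivative of $b$. With common degrees of freedom, minimizing $\sum_lU_\alpha(b;T_l)$ separately at each $t$ gives
$$
\frac1{b(t)}=\frac{\sum_{T_l\ge t}T_l^{2-\alpha}}{\sum_{T_l\ge t}T_l^{1-\alpha}}-t,
$$
which is the formula of Kwon & Zhao (2018). Jana et al. (2023) used the corresponding view of Robbins's Poisson estimator.

We now define the combined estimator. Assume $k_i\ge4$ for all $i$. Take a finite or countable list of sequential candidates $a^j$, positive weights $\pi_j$ summing to one, and $\lambda>0$. Put $L_i=(\alpha_i-1)\lambda$ and
$$
b_{ij}(t)=\min\{a_i^j(T_1,\dots,T_{i-1},t),\,L_i/t\},\qquad
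Q_{ij}(t)=t^{2-\alpha_i}\int_0^tu^{\alpha_i-1}b_{ij}(u)^2\,du.
$$
Define probabilities over $j$ by
$$
q_{ij}(t)\propto\pi_j\exp\Big\{-\frac1{2\lambda}\sum_{l<i}U_{\alpha_l}(b_{lj};T_l)-\frac{Q_{ij}(t)}{2L_i}\Big\}.
$$
The proposed estimator is
$$
\hat\sigma_i^2=\frac1{\hat a_i(T_i)},\qquad \hat a_i(t)=\Big\{\sum_jq_{ij}(t)\,b_{ij}(t)^2\Big\}^{1/2}. \tag{5}
$$
When $k_i=4$ an integral may diverge, and that candidate then receives weight zero. If all weights vanish, we put $\hat a_i=0$.

Each weight requires only one-dimensional integrals. The term $Q_{ij}$ charges a candidate in advance for the quadratic part of its current loss, as in the online regression forecaster of Vovk (2001).

## 3 Theoretical Properties

Throughout, $c$ and $C$ denote positive constants that depend at most on $k$ and, where it is present, on $\kappa$. We begin with sequential candidates.

**Theorem 3.1.** *Assume Model (1) with all $k_i\ge4$, and let the candidates be sequential. For every $\theta\in(0,\infty)^N$ and every $j$, the estimator (5) satisfies*
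$$
R(\theta,\hat a)\le R(\theta,a^j)+2\lambda\log(1/\pi_j)+4Ne^{-\lambda/2}.
$$
*In particular, if $\log M<N$, the choices $\pi_j=1/M$ and $\lambda=2\log(N/\log M)$ give*
$$
\mathcal E_{\rm seq}\le4\log M\,\log\frac{eN}{\log M}.
$$

The constants do not depend on the degrees of freedom, and the candidates may be unbounded and discontinuous. The next theorem shows that both the order and the requirement of four degrees of freedom are necessary.

**Theorem 3.2.** *Assume Model (1) with all $k_i=k$, and let $\log M<N$. There are $M$ bounded candidates, with $a_i^j$ depending only on $T_i$, such that every estimator $a$ satisfies*
$$
\sup_{\theta\in(0,\infty)^N}\Big\{R(\theta,a)-\min_jR(\theta,a^j)\Big\}\ge
\begin{cases}c\log M\,\log(eN/\log M),&k\ge4,\\ N/(64e),&k\le3.\end{cases}
$$
*This remains true if each $a_i$ may depend on the true values $\theta_l$, $l\ne i$, as well as on $T$.*

Thus, for the worst list of sequential candidates, learning from sample variances has the same order of excess risk as supervised learning from the true variances.

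We next allow each candidate to use the entire data set, as the methods cited in Section 1 ordinarily do. No smoothness, symmetry or stability is assumed.

**Theorem 3.3.** *Assume Model (1). Then*
$$
\mathcal E_\kappa\le9\kappa^4\Big(\sum_{i=1}^Nk_i^{-2}\Big)^{1/2}\log M.
$$
*If all $k_i=k$, then $\mathcal E_\kappa\ge c\min(N,\,N^{1/2}\log M)$.*

For fixed $k$ and $\kappa$, the cost per variance therefore tends to zero if and only if $\log M=o(N^{1/2})$. For sequential candidates with $k\ge4$, the condition $\log M=o(N)$ is enough.

Without a bound on the variances, rare very small sample variances change the answer.

**Theorem 3.4.** *Assume Model (1).*

*(i) If all $k_i\ge k\ge5$, then $\mathcal E_\infty\le Cv_N\log M\log N$, where*
$$
v_N=\begin{cases}N^{4/k},&k=5,6,7,\\ (N\log N)^{1/2},&k=8,\\ N^{1/2},&k\ge9.\end{cases}
$$

*(ii) If all $k_i=k\ge5$ and $M\le N$, then $\mathcal E_\infty\ge cN^{4/k}\log M\log N$.*

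*(iii) If all $k_i=k\le4$, then $\mathcal E_\infty\ge N/(64e)$.*

Together with $\mathcal E_\infty\ge\mathcal E_\kappa$, these results give Table 1. The contrast is largest at $k=4$. Two sequential candidates can then always be combined at cost $O(\log N)$, while two arbitrary candidates may cost a constant per variance.

Theorem 3.1 also gives asymptotic optimality in Robbins's sense with unequal degrees of freedom and no condition on the prior.

**Corollary 3.1.** *Let $(X_i,k_i,\sigma_i^2)$ be independent and identically distributed, with observed $X_i\in\mathbb R^p$ and $k_i\ge4$, and let Model (1) hold conditionally on them. There is one choice of candidates, weights and $\lambda=\lambda_N$ such that, for every joint distribution of $(X_1,k_1,\sigma_1^2)$, the estimator (5) satisfies*
$$
\frac1NE\sum_{i=1}^N\Big(\frac{\sigma_i^2}{\hat\sigma_i^2}-1\Big)^2\longrightarrow\inf_bE\{\sigma_1^2\,b(X_1,k_1,T_1)-1\}^2,
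$$
*where the infimum is over all measurable $b\ge0$.*

Finally, the upper bounds extend to post-selection estimation.

**Corollary 3.2.** *Fix a rule that selects a set of indices $\mathcal C=\mathcal C(T)$, and restrict the sum in (2) to $i\in\mathcal C$. The upper bounds of Theorems 3.3 and 3.4 remain valid. So does Theorem 3.1, provided the event $\{i\in\mathcal C\}$ depends only on $T_1,\dots,T_i$ and each $a_i^j$ is multiplied by its indicator before (5) is applied.*

## 4 Conclusion

F-modeling provides a risk estimate for every rule, as well as a formula for the Bayes rule. With at least four degrees of freedom, this yields an explicit estimator that combines sequential candidates at the optimal order for unrestricted variances. The same structure determines the cost of combining arbitrary full-data estimators in most of the cases in Table 1.

Some questions remain. For unrestricted variances, arbitrary candidates and $M\le N$, our bounds differ by a factor of $(\log N)^{1/2}$ when $k=8$ and $\log N$ when $k\ge9$. Theorems 3.3 and 3.4 do not supply an efficient algorithm. Their lower bounds use candidates built from codes, so a particular list of familiar methods may be cheaper to combine. All the results assume independent chi-square sampling and the loss (2), and we have not studied numerical performance.

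## Appendix A. Technical proofs

When a single coordinate is considered, we omit its index and write $p_\theta(t)=t^{\alpha-1}\theta^{-\alpha}e^{-t/\theta}/\Gamma(\alpha)$. We use the elementary bounds
$$
P(Z>z)\le2^\alpha e^{-z/2},\qquad
\frac{e^{-z}z^\alpha}{\Gamma(\alpha+1)}\le P(Z\le z)\le\frac{z^\alpha}{\Gamma(\alpha+1)}. \tag{6}
$$

**Proof of Theorem 2.1.** Direct integration gives
$$
\theta p_\theta(t)=t^{\alpha-1}\int_t^\infty u^{1-\alpha}p_\theta(u)\,du,\qquad
\theta^2p_\theta(t)=t^{\alpha-1}\int_t^\infty(u-t)u^{1-\alpha}p_\theta(u)\,du.
$$
Multiply these by $b(t)$ and $b(t)^2$ respectively, integrate over $t$, and apply Tonelli's theorem. This gives $EU_\alpha(b;T)=1+\theta^2Eb(T)^2-2\theta Eb(T)$. ∎

**Proof of Theorem 3.1.** We first bound the effect of truncation. Replacing $a_i$ by $\min(a_i,L_i/T_i)$ cannot increase the loss when $\theta_iL_i/T_i\ge1$. Otherwise $Z_i>L_i$, and the new loss is at most one. By (6), the risk of one coordinate therefore increases by at most
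$$
P(Z_i>L_i)\le\min\{1,\,2(2e^{-\lambda/2})^{\alpha_i-1}\}\le4e^{-\lambda/2}. \tag{7}
$$

We may assume that the candidate in the statement has finite risk at $\theta$. By Theorem 2.1 its risk estimates are then almost surely finite, as are its functions $Q_{ij}$. Hence the weights never all vanish.

Fix $i$ and the preceding observations. Let $w_j$ be the probabilities proportional to $\pi_j\exp\{-\sum_{l<i}U_{\alpha_l}(b_{lj};T_l)/(2\lambda)\}$. We claim that, for every $T>0$,
$$
\sum_jw_j\exp\Big\{\frac{U_\alpha(\hat a;T)-U_\alpha(b_j;T)}{2\lambda}\Big\}\le1. \tag{8}
$$
Each $Q_j$ is either finite everywhere or infinite everywhere. In the second case $U_\alpha(b_j;T)=\infty$, so we omit such $j$ from all sums.

Put $x_j(v)=vb_j(v)\in[0,L]$, $\hat x(v)=v\hat a(v)$, and
$$
\bar Q(v)=-2L\log\sum_jw_je^{-Q_j(v)/(2L)}\ge0.
$$
Almost everywhere, $vQ_j'=x_j^2-(\alpha-2)Q_j$, and both terms on the right lie in $[0,L^2]$. Thus $\bar Q$ is locally absolutely continuous and $\bar Q'=\sum_jq_jQ_j'$ almost everywhere. Moreover,
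$$
\bar Q-\sum_jq_jQ_j=2L\sum_jq_j\log(q_j/w_j)\ge0.
$$
Since $\alpha\ge2$, it follows that
$$
(v^{\alpha-2}\bar Q)'=v^{\alpha-3}\Big\{\sum_jq_jx_j^2+(\alpha-2)\Big(\bar Q-\sum_jq_jQ_j\Big)\Big\}\ge v^{\alpha-1}\hat a^2.
$$
Integrate from $\epsilon$ to $v$, use $\bar Q(\epsilon)\ge0$, and let $\epsilon\downarrow0$. This gives
$$
\hat Q(v):=v^{2-\alpha}\int_0^vu^{\alpha-1}\hat a(u)^2\,du\le\bar Q(v).
$$
The function $y\mapsto\exp(y^{1/2}/L)$ is concave on $[0,L^2]$, so $\sum_jq_je^{x_j/L}\le e^{\hat x/L}$. With $V_j=Q_j-2x_j$ and $\hat V=\hat Q-2\hat x$, we obtain
$$
\sum_jw_je^{-V_j/(2L)}=e^{-\bar Q/(2L)}\sum_jq_je^{x_j/L}\le e^{-\hat V/(2L)} \tag{9}
$$
at every $v>0$.

Let $\zeta$ have the $\mathrm{Beta}(\alpha-1,1)$ distribution. Changing the order of integration in (4) shows that
$$
U_\alpha(b_j;T)=1+\frac{E_\zeta V_j(\zeta T)}{\alpha-1},
$$
and the same holds for $\hat a$ and $\hat V$. Since $L=(\alpha-1)\lambda$, Jensen's inequality and (9) prove (8).

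Now let $W_i=\sum_j\pi_j\exp\{-\sum_{l\le i}U_{\alpha_l}(b_{lj};T_l)/(2\lambda)\}$, with $W_0=1$. Inequality (8) says that $W_i\le W_{i-1}\exp\{-U_{\alpha_i}(\hat a_i;T_i)/(2\lambda)\}$. Iterating, and bounding $W_N$ below by its $j$th term, we get
$$
\sum_iU_{\alpha_i}(\hat a_i;T_i)\le\sum_iU_{\alpha_i}(b_{ij};T_i)+2\lambda\log(1/\pi_j).
$$
The functions $\hat a_i(\cdot)$ and $b_{ij}(\cdot)$ are determined by $T_1,\dots,T_{i-1}$. They are bounded by $L_i/t$, and $E(1/T_i)<\infty$. Apply Theorem 2.1 conditionally on the preceding observations, take expectations, and add the truncation cost (7). ∎

**Proof of Theorem 3.2.** Form $G$ disjoint groups of $n\ge3$ indices, where $2^G\le M$. At any remaining index, let the variance and all the candidates equal one. Give each group an independent fair bit $W$, and fix $A\ge2$. If $W=0$, all variances in the group equal one. If $W=1$, they independently equal $A$ with probability $1/n$ and one otherwise.

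Put $h_0=p_1$ and $h_1=(1-1/n)p_1+A^2p_A/n$. The Bayes rules given $W=0$ and $W=1$ are
$$
\delta_0=1,\qquad \delta_1=\frac{(1-1/n)p_1+Ap_A/n}{h_1}.
$$
Take as candidates the $2^G$ assignments of these rules to the groups, repeating candidates if $2^G<M$.

Consider an index $i$ in a group with bit $W$. Given $W$, the pair $(\theta_i,T_i)$ is independent of $(\theta_{-i},T_{-i})$. The excess Bayes risk of $a_i$ over $\delta_W$ is therefore $E[\theta_i^2\{a_i-\delta_W(T_i)\}^2]$, even when $a_i$ uses $\theta_{-i}$. The law of $(\theta_{-i},T_{-i})$ given $W=1$ is at least $(1-1/n)^{n-1}\ge e^{-1}$ times its law given $W=0$. Hence this excess is at least
$$
\frac1{2e}\inf_b\int\{h_0(b-\delta_0)^2+h_1(b-\delta_1)^2\}\,dt
=\frac1{2e}\int\frac{h_0h_1}{h_0+h_1}(1-\delta_1)^2\,dt.
$$
On the set
$$
D=\{t:A^2p_A(t)\ge np_1(t)\}=\{t:A^{2-\alpha}e^{t(1-1/A)}\ge n\},
$$
we have $h_1\ge h_0$ and $1-\delta_1\ge(1-1/A)/2\ge1/4$. The supremum in the theorem is thus at least
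$$
\frac{Gn\,P(Z\in D)}{64e}. \tag{10}
$$

If $k\le3$, take $G=1$, $n=N$ and $A$ so large that $A^{2-\alpha}\ge N$. Then $D=(0,\infty)$, which proves this case.

If $k\ge4$, take $G=\min(\lfloor\log_2M\rfloor,\lfloor N/3\rfloor)$ and $n=\lfloor N/G\rfloor$. Choose $A>1$ with $A^{2-\alpha}e^{A-1}=n$. Then $A\ge\log(en)\ge2$ and $D=[A,\infty)$, so
$$
P(Z\in D)\ge\frac{A^{\alpha-1}e^{-A}}{\Gamma(\alpha)}=\frac{A}{en\Gamma(\alpha)}.
$$
Thus (10) is at least $cG\log(en)$. The result follows from $G\ge(\log M)/6$ and $n\ge\max\{3,N/(3\log M)\}$. ∎

**Preliminaries for Theorems 3.3 and 3.4.** Let $\Pi$ be a finitely supported law of $(\theta,J)$ on $\Theta\times\{1,\dots,M\}$, with the $Z_i$ independent of $(\theta,J)$. For a class $\mathcal A$ of estimators, the reduction in Bayes risk from observing $J$ is
$$
\Delta(\Pi,\mathcal A)=\inf_{a\in\mathcal A}ER(\theta,a)-\inf_{a^1,\dots,a^M\in\mathcal A}ER(\theta,a^J).
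$$

**Lemma A.1.** *Let $\mathcal A$ be defined either by the constraints $1/\kappa\le a_i\le1$, or by the constraints $0\le T_ia_i\le L_i$ with all $\alpha_i>2$. For any $M$ candidates in $\mathcal A$, some $a\in\mathcal A$ satisfies (3) with $\varepsilon=\sup_\Pi\Delta(\Pi,\mathcal A)$.*

*Proof.* Represent an estimator by $(a_i)$ in the first case and by $(T_ia_i)$ in the second. Then $\mathcal A$ is a bounded, closed and convex subset of the $\mathbb R^N$-valued $L^2$ space of a probability measure equivalent to Lebesgue measure on $(0,\infty)^N$. It is therefore weakly compact. The function $R(\theta,\cdot)$ is finite and convex on $\mathcal A$. It is lower semicontinuous in norm by Fatou's lemma, and hence also weakly.

The minimax theorem of Fan (1953) states that $\min_a\sup_\Pi f=\sup_\Pi\min_af$ for a real function $f$ that is convex and lower semicontinuous in $a$ on a compact convex set, and concave in $\Pi$ on a convex set. Apply it to $f(a,\Pi)=E_\Pi\{R(\theta,a)-R(\theta,a^J)\}$, and note that $\min_af\le\Delta(\Pi,\mathcal A)$. ∎

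**Lemma A.2.** *Give $\theta$ a finitely supported prior on $\Theta$. Let $Y_1,Y_2,\dots$ be known binary functions of $\theta$, where the functions may be drawn at random independently of $(\theta,T)$. Let $r(d)$ be the Bayes risk given $T,Y_1,\dots,Y_d$, averaged over the functions. For $d_0<d_1$, the cost of combining $M$ arbitrary candidates on $\Theta$ is at least*
$$
\frac{r(d_0)-r(d_1)}{\lceil(d_1-d_0)/\lfloor\log_2M\rfloor\rceil}.
$$

*Proof.* Divide bits $d_0+1,\dots,d_1$ into consecutive blocks of length $\lfloor\log_2M\rfloor$, the last possibly shorter. Some block reduces the Bayes risk by at least the displayed amount. This remains true conditionally on some choice of the functions and some value of the earlier bits.

Under that conditional prior, let $J$ be the value of the block. It takes at most $M$ values. Let $a^j$ be the Bayes rule given $J=j$. For any $a$, the prior mean of $R(\theta,a)-\min_jR(\theta,a^j)$ is at least $ER(\theta,a)-ER(\theta,a^J)$, and so is at least the displayed amount. ∎

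To bound $\Delta$, discard values of $J$ with probability zero and put
$$
\phi_j(T)=P(J=j\mid T),\qquad \ell=-\log\phi_J(T).
$$
Since $P(\ell>x)=E\sum_j\phi_j1\{\phi_j<e^{-x}\}\le Me^{-x}$, we have
$$
\|\ell\|_r\le\log M+\Gamma(r+1)^{1/r},\qquad r\ge1. \tag{11}
$$
The constraints in Lemma A.1 are pointwise. Hence $\Delta=\sum_iE\Delta_i$, where $\Delta_i$ is the reduction in the Bayes risk of coordinate $i$ conditionally on $T_{-i}$. Under this conditional law, with the index omitted, define
$$
m_j(t)=\frac{E[1\{J=j\}\theta^{-\alpha}e^{-t/\theta}]}{\Gamma(\alpha)},\qquad
B_j(t)=\int_t^\infty m_j(v)\,dv,\qquad H_j(t)=\int_t^\infty(v-t)m_j(v)\,dv.
$$
Let $m,B,H$ be their sums over $j$. All are positive finite sums of exponentials. They satisfy $\phi_j=m_j/m$, $H_j'=-B_j$ and $B_j'=-m_j$. For a rule $b$ in either class,
$$
E\big[1\{J=j\}\{\theta b(T)-1\}^2\big]=P(J=j)+\int_0^\infty t^{\alpha-1}(H_jb^2-2B_jb)\,dt. \tag{12}
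$$

**Proof of Theorem 3.3.** *Upper bound.* Projecting a candidate onto $[1/\kappa,1]$ cannot increase its loss, so we use the first class in Lemma A.1. The minimizer $B_j/H_j$ of (12) and the pooled minimizer $\delta=B/H$ lie in this interval. Therefore
$$
\Delta_i=\int_0^\infty t^{\alpha-1}\sum_j\frac{(B_j-\delta H_j)^2}{H_j}\,dt.
$$
Fix $t$, and for $v\ge t$ define
$$
K(v)=\delta(t)B(v)\Big\{v+\frac{H(v)}{B(v)}-t-\frac{H(t)}{B(t)}\Big\}.
$$
Then $K(t)=K(\infty)=0$ and $K'(v)=m(v)\{1-\delta(t)(v-t)\}$. Consequently,
$$
B_j(t)-\delta(t)H_j(t)=\int_t^\infty\phi_jK'\,dv=-\int_t^\infty\phi_j'K\,dv.
$$
The derivative of $v+H(v)/B(v)$ is $Hm/B^2=E(\theta^2\mid T=v)/\{E(\theta\mid T=v)\}^2$, which lies in $[1,\kappa]$. Also $\delta\le1$ and $B\le\kappa m$. Thus $0\le K(v)\le\kappa^2(v-t)m(v)$, and the Cauchy–Schwarz inequality gives
$$
\{B_j(t)-\delta(t)H_j(t)\}^2\le\kappa^4H_j(t)\int_t^\infty(v-t)m(v)\frac{\phi_j'(v)^2}{\phi_j(v)}\,dv.
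$$
Substituting this bound and integrating first over $t$, we obtain
$$
\Delta_i\le\frac{\kappa^4}{\alpha(\alpha+1)}E\Big\{T^2\sum_j\frac{\phi_j'(T)^2}{\phi_j(T)}\Big\}
=\frac{\kappa^4}{\alpha(\alpha+1)}E(T^2\ell'').
$$
The equality uses $\sum_j\phi_j''=0$, and the derivatives of $\ell$ are taken in $T_i$ with $J$ fixed.

Given $(\theta,J)$, integrate by parts twice. The boundary terms vanish because $\alpha>0$ and $\ell$ is smooth on $[0,\infty)$ with bounded first and second derivatives. This gives $E(T^2\ell'')=E\{\ell P_\alpha(Z)\}$, where
$$
P_\alpha(z)=z^2-2(\alpha+1)z+\alpha(\alpha+1).
$$
The variables $P_{\alpha_i}(Z_i)$ are independent, with mean zero and variance $2\alpha_i(\alpha_i+1)$. The variable $\ell$ is the same for every coordinate. By (11),
$$
\Delta\le\kappa^4E\Big\{\ell\sum_i\frac{P_{\alpha_i}(Z_i)}{\alpha_i(\alpha_i+1)}\Big\}
\le\kappa^4(\log M+\sqrt2)\Big(8\sum_ik_i^{-2}\Big)^{1/2}.
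$$
Since $\sqrt8(\log M+\sqrt2)\le9\log M$ for $M\ge2$, Lemma A.1 gives the upper bound.

*Lower bound.* We use random binning, as in Slepian & Wolf (1973), and the leftover hash argument of Impagliazzo et al. (1989). Let $\theta$ be uniform on $\{1,\kappa\}^N$. Define the functions in Lemma A.2 by assigning independent fair bits to every point of this set. Then $r(0)=Nr_0$, where $r_0>0$ depends only on $k$ and $\kappa$. We may restrict the $a_i$ to $[1/\kappa,1]$, so each coordinate has loss at most $\kappa^2$. Put $\epsilon=r_0/(8\kappa^2)$.

The variables $\xi_i=-\log_2P(\theta_i\mid T_i)$ are independent and identically distributed with finite variance. Let $\mu$ be their mean. By Chebyshev's inequality we can choose $\gamma=CN^{1/2}$ so that $2^{-\gamma/2}\le\epsilon$ and each of the sums $\sum_l\xi_l$ and $\sum_{l\ne i}\xi_l$ is within $\gamma$ of $N\mu$ with probability at least $1-\epsilon$. Set
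$$
d_0=\max(0,\lfloor N\mu-2\gamma\rfloor),\qquad d_1=\lceil N\mu+2\gamma\rceil.
$$

Given $T$, at most $2^{N\mu+\gamma}$ points have posterior probability at least $2^{-N\mu-\gamma}$. The true point is among them with probability at least $1-\epsilon$. The probability that another of them shares its first $d_1$ bits is at most $2^{-\gamma}\le\epsilon$. Hence
$$
r(d_1)\le2\epsilon\kappa^2N=Nr_0/4.
$$

We next show that $r(d_0)\ge3Nr_0/4$. This is clear if $d_0=0$. Otherwise, condition on $(T,\theta_i)$ and call a point light if its conditional probability is at most $2^{-d_0-\gamma}$. The expected mass of the other points is at most $\epsilon$. For each string of $d_0$ bits, the light mass assigned to that string has variance at most $2^{-2d_0-\gamma}$ over the random functions.

Summing standard deviations over the strings, the expected total variation distance between the conditional law of $(Y_1,\dots,Y_{d_0})$ and the uniform law is at most $\epsilon+2^{-\gamma/2}\le2\epsilon$. Independent uniform bits would leave the Bayes risk of coordinate $i$ equal to $r_0$. Its actual Bayes risk is therefore at least $r_0-2\epsilon\kappa^2=3r_0/4$.

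Thus $r(d_0)-r(d_1)\ge Nr_0/2$, while $d_1-d_0\le4\gamma+2$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.4.** *Part (i).* Take $\lambda=2\log N$ and $L_i=(\alpha_i-1)\lambda$. Truncate the candidates at $L_i/T_i$, which by (7) costs at most $4$ in total. We use the second class in Lemma A.1.

For one coordinate, put
$$
\Psi(y)=\max_{0\le x\le L}(2xy-x^2),\qquad y_j=\frac{tB_j}{H_j},\qquad \bar y=\frac{tB}{H}=\sum_j\frac{H_j}{H}y_j.
$$
Minimizing (12) pointwise gives
$$
\Delta_i=\int_0^\infty t^{\alpha-3}\Big\{\sum_jH_j\Psi(y_j)-H\Psi(\bar y)\Big\}\,dt.
$$
The function $\Psi$ is continuously differentiable, with $\Psi''=2$ below $L$ and $\Psi''=0$ above $L$. Hence $2Ly\log y-\Psi(y)$ is convex on $(0,\infty)$, and Jensen's inequality gives
$$
\Delta_i\le2\lambda(\alpha-1)\int_0^\infty t^{\alpha-2}\sum_jB_j\Big(\log\frac{B_j}B-\log\frac{H_j}H\Big)\,dt. \tag{13}
$$

Let $T^{(1)}$ and $T^{(2)}$ be gamma observations with scale $\theta$ and shapes $\alpha-1$ and $\alpha-2$. They have two and four fewer degrees of freedom than $T$. Their joint densities with $J$ are
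$$
(\alpha-1)t^{\alpha-2}B_j(t)\qquad\text{and}\qquad(\alpha-1)(\alpha-2)t^{\alpha-3}H_j(t).
$$
The function $\Phi=-\sum_jH_j\log(H_j/H)$ satisfies $0\le\Phi\le H\log M$ and $\Phi'=\sum_jB_j\log(H_j/H)$. Since $\alpha>2$, integration by parts gives $-\int t^{\alpha-2}\Phi'\,dt=(\alpha-2)\int t^{\alpha-3}\Phi\,dt$. Writing $\operatorname{Ent}$ for conditional Shannon entropy, we can therefore restate (13) as
$$
\Delta_i\le2\lambda\{\operatorname{Ent}(J\mid T^{(2)})-\operatorname{Ent}(J\mid T^{(1)})\}.
$$
The observation $T^{(1)}$ can be generated by multiplying $T$ by an independent $\mathrm{Beta}(\alpha-1,1)$ variable. By the data processing inequality,
$$
\Delta_i\le2\lambda\{\operatorname{Ent}(J\mid T^{(2)})-\operatorname{Ent}(J\mid T)\}. \tag{14}
$$

Given $\theta$, the likelihood ratio of $T^{(2)}$ with respect to $T$ is $\rho=(\alpha-1)(\alpha-2)/Z^2$. Entropy is at most cross-entropy, so
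$$
\operatorname{Ent}(J\mid T^{(2)})\le E\{-\log\phi_J(T^{(2)})\}=E(\rho\ell),\qquad \operatorname{Ent}(J\mid T)=E\ell.
$$
Average (14) over $T_{-i}$ and sum over $i$. With $S=\sum_i(\rho_i-1)$, Hölder's inequality and (11) give
$$
\Delta\le2\lambda E(\ell S)\le2\lambda\|\ell\|_9\|S\|_{9/8}\le C\log N\log M\,\|S\|_{9/8}. \tag{15}
$$

It remains to show that $\|S\|_{9/8}\le Cv_N$. If $k_i>k$, multiplying $Z_i$ by an independent beta variable produces a gamma variable of shape $k/2$. The corresponding ratio $\rho$ has conditional mean $\rho_i$ given $Z_i$, because both are multiples of $Z_i^{-2}$ with mean one. By Jensen's inequality, it suffices to treat the case in which all $k_i=k$.

In that case (6) gives $P(\rho>x)\le Cx^{-k/4}$. With $z=N^{4/k}$, it follows that
$$
NE(\rho^21\{\rho\le z\})\le Cv_N^2,\qquad NE(\rho^{9/8}1\{\rho>z\})\le Cz^{9/8}.
$$
Split each $\rho_i$ at $z$ and center both parts. Bound the first sum by its variance. For the second, use the inequality $E|\sum X_i|^r\le2\sum E|X_i|^r$, valid for independent centered variables and $1\le r\le2$ (von Bahr & Esseen, 1965). This gives $\|S\|_{9/8}\le C(v_N+z)\le Cv_N$. Inequality (15) and Lemma A.1 prove (i).

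*Part (ii).* Let $\theta$ be uniform on $\{1,A\}^N$, where $A\ge e$, and put $\eta=N(\log A/A)^\alpha$. The Bayes risk without additional bits is
$$
r(0)=\frac N2\Big(1-\frac1A\Big)^2\int\frac{p_1A^2p_A}{p_1+A^2p_A}\,dt\ge\frac N{16}\int\min(p_1,A^2p_A)\,dt. \tag{16}
$$
For $t\le(\alpha-2)\log A$ we have $A^2p_A(t)\le p_1(t)$. Hence (6) gives $r(0)\ge cA^2\eta$.

Guess that $\theta_i=A$ when $T_i>2\alpha\log A$, and that $\theta_i=1$ otherwise. The errors are independent, and by (6) each has probability at most $C\eta/N$. Let $\nu$ be the number of errors.

Following Hamming (1950), let $(Y_1,\dots,Y_d)$ be the sum modulo two of the binary expansions of those $i$ for which $\theta_i=A$, where $d=\lceil\log_2(N+1)\rceil$. Add to it, modulo two, the same sum computed from the guesses. If the result is the expansion of an index, change the guess at that index. This recovers $\theta$ when $\nu\le1$ and leaves at most $\nu+1$ errors otherwise. Each error has loss at most $A^2$, so
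$$
r(d)\le A^2E[(\nu+1)1\{\nu\ge2\}]\le\tfrac32A^2E\{\nu(\nu-1)\}\le CA^2\eta^2.
$$
Choose $A\ge e$ so that $\eta$ equals a sufficiently small constant depending only on $k$. Then $A\ge N^{1/\alpha}\log A\ge\alpha^{-1}N^{1/\alpha}\log N$, and
$$
r(0)-r(d)\ge cA^2\ge cN^{4/k}(\log N)^2.
$$
For $M\le N$, the denominator in Lemma A.2 is at most $C\log N/\log M$. This proves (ii).

*Part (iii).* The case $k\le3$ follows from Theorem 3.2 with two candidates. For $k=4$, use the same prior and guesses as in part (ii). Now $A^2p_A\ge p_1$ everywhere, so (16) gives $r(0)\ge N/16$.

Let $Y_1$ be the parity of the number of indices with $\theta_i=A$. Use the guesses if they have this parity, and otherwise estimate every variance by $A$. The total loss is zero when $\nu=0$, at most $N$ when $\nu=1$, and at most $NA^2$ in all cases. Thus
$$
r(1)\le CN(\eta+A^2\eta^2).
$$
Since $\eta=N(\log A/A)^2$, this tends to zero as $A\to\infty$ with $N$ fixed. Lemma A.2 gives $\mathcal E_\infty\ge N/16$. ∎

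**Proof of Corollary 3.1.** Enumerate the nonnegative functions $b_1,b_2,\dots$ on $\mathbb R^{p+2}$ that are finite rational combinations of indicators of bounded rational boxes. Take $a_i^j=b_j(X_i,k_i,T_i)$, $\pi_j=1/\{j(j+1)\}$ and $\lambda=2\log N$. Write $\mathcal R(b)=E\{\theta_1b(X_1,k_1,T_1)-1\}^2$. Applying Theorem 3.1 conditionally shows that the upper limit of the average risk is at most $\inf_j\mathcal R(b_j)$.

Define a measure by $\omega(D)=E[\theta_1^21\{(X_1,k_1,T_1)\in D\}]$. For $\alpha\ge2$ we have $P(Z\le z)\le z^2/2$, so $E(\theta_1^21\{T_1\le t\})\le t^2/2$. Thus $\omega$ is finite on bounded sets, and the $b_j$ are dense among the nonnegative functions in $L^2(\omega)$.

Every rule with finite risk belongs to $L^2(\omega)$, and
$$
|\mathcal R(b)^{1/2}-\mathcal R(b_j)^{1/2}|\le\|b-b_j\|_{L^2(\omega)}.
$$
Hence $\inf_j\mathcal R(b_j)=\inf_b\mathcal R(b)$. Conversely, conditioning on the other units shows that each coordinate of (5) has risk at least $\inf_b\mathcal R(b)$. ∎

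**Proof of Corollary 3.2.** In the sequential case, all the modified candidates vanish at an unselected index, and so does (5). Each unselected index therefore adds one to the loss on both sides of Theorem 3.1, and these terms cancel.

For Theorems 3.3 and 3.4, the truncation bounds and Lemma A.1 hold unchanged for the selected loss. Selection is determined by $T$, so the same Bayes rules remain optimal with and without $J$. The reduction in the posterior risk of each coordinate given $T$ is nonnegative, and selection multiplies it by $1\{i\in\mathcal C\}$. Thus $\Delta$ cannot increase. ∎
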